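\documentclass{article}
\usepackage[a4paper, total={6in, 10in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[all]{xy}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On Short Proofs Relating Real Drift, Retraining, and Loss\\
in Learning with Concept Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data stream has concept drift if its distribution depends on time. Hinder,
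Vaquet, Brinkrolf, and Hammer showed that, for universal models, the posterior
drifts exactly if two time windows have no good model in common. They also
showed that, for constant optimal loss, the error of a trained model rises
exactly if retraining pays off. We give simpler proofs of both equivalences.
The first follows from one triangle inequality, which compares a window with
the whole stream. The second follows from one cancellation. We also reprove the
theorem that links the two, so all three theorems of that work are covered,
without using its lemmas. As a by-product, real drift is present exactly if a
consistent learner gains from discarding some initial segment of the stream.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Data that are collected over a long period rarely follow one fixed
distribution. A model trained on such a stream can become outdated, so a
learning system has to decide when to replace it. Many systems base this
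decision on the interleaved test-train error (ITTE), the loss on new
observations before they are used for training~\cite{gama}.

Hinder, Vaquet, Brinkrolf, and Hammer~\cite{source} analyzed this practice in
three theorems. These form a chain from a change of the posterior (real drift),
via a change of the optimal model and of the training result, to a change of
the ITTE. The equivalences at the two ends of the chain are the main results.
Their proofs treat each direction separately. One direction constructs windows
from a tensor product decomposition, and another passes through an intermediate
notion of drift.

Here we derive each equivalence from a single formula that yields both
directions. The theorems are those of~\cite{source} and keep their original
numbers. Our contribution is the simpler argument, together with two corollaries
of it.

We begin with the setup and the earlier proofs (Section~\ref{sec:setup}). We
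then treat (1) optimal models (Section~\ref{sec:H}), (2) training results
(Section~\ref{sec:A}), and (3) the ITTE (Section~\ref{sec:ell}). An example
settles the reading of a quantifier in the last theorem
(Section~\ref{sec:example}), and a short discussion follows
(Section~\ref{sec:conclusion}).

\section{Problem Setup, Notation, and Related Work}
\label{sec:setup}

We work in the framework of~\cite{source,conttime}. This section fixes the
notation and lists the textbook facts that we use.

\subsection{Basic Notions of Learning Theory and Probability}

Let $\H$ be a non-empty hypothesis class with loss
$\ell:\H\times(\X\times\Y)\to\R_{\geq0}$. For a distribution $\D$ on
$\X\times\Y$ put $\loss_\D(h)=\E_\D[\ell(h,(X,Y))]$. A learning algorithm $A$
maps finite samples to models. It is \emph{consistent} if, for the distributions
under consideration, $\loss_\D(A(S))\to\inf_{h\in\H}\loss_\D(h)$ in probability
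as the size of the i.i.d.\ sample $S$ from $\D$ grows. As in~\cite{source},
expected losses are finite, and models, losses, and the maps
$S\mapsto\loss_\D(A(S))$ are understood to be measurable.

Besides dominated convergence we need three facts. In the first two, $Z$ is a
random element, $Y$ is a bounded real random variable, and $f$ is bounded and
measurable.
\begin{enumerate}
\item[(F1)] Let $\mathcal{E}$ be an intersection-stable generator of the
$\sigma$-algebra on the state space of $Z$ that contains the whole space. Then
$f(Z)=\E[Y\mid Z]$ a.s.\ if and only if $\E[(Y-f(Z))\one_E(Z)]=0$ for all
$E\in\mathcal{E}$ \cite[Section~9.2]{williams}.
\item[(F2)] $\E[(f(Z)-Y)^2]=\E[(f(Z)-\E[Y\mid Z])^2]+\E[(\E[Y\mid Z]-Y)^2]$
\cite[Section~9.4]{williams}.
\item[(F3)] $C_c(\R^d)$ is dense in $L^2(\mu)$ for every Borel probability
measure $\mu$ on $\R^d$ \cite[Theorems~2.18 and~3.14]{rudin}.
\end{enumerate}

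\subsection{A Statistical Framework for Concept Drift}

A \emph{drift process} consists of a distribution $\P_T$ on a time domain $\T$
and a Markov kernel $\D_t$ from $\T$ to $\X\times\Y$. Let $(T,X,Y)$ have the
resulting joint law. A \emph{window} is a measurable set $W\subset\T$ with
$\P_T(W)>0$, and $\D_W$ is the law of $(X,Y)$ given $T\in W$. In particular,
$\T$ is itself a window. We write
\[
\loss_W=\loss_{\D_W},\qquad
\loss_W^*=\inf_{h\in\H}\loss_W(h),\qquad
e_W(h)=\loss_W(h)-\loss_W^*
\]
for the loss, the optimal loss, and the \emph{excess loss} on $W$. Thus
$e_W\geq0$ and $\inf_{h\in\H} e_W(h)=0$.

When two windows $W_1,W_2$ are fixed, we abbreviate the index $W_i$ by $i$ and
let $S_i$ be an i.i.d.\ sample of size $n_i$ from $\D_{W_i}$. Limits involving
samples refer to $\min\{n_1,n_2\}\to\infty$.

For binary labels, the process has \emph{no real drift} if the posterior does
not depend on time, that is, if $\E[Y\mid X,T]=\E[Y\mid X]$ a.s. This is the
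formalization used in the proof of \cite[Theorem~1]{source}. It says that $Y$
and $T$ are independent given $X$; see also~\cite{hardness,survey}.

\subsection{Related Work, Existing Proofs, and Research Questions}

The only earlier proofs of the three theorems that we know are those
in~\cite{source}. To obtain model drift from real drift, they use the isomorphism
$L^2(\X\times\T)\cong L^2(\X)\otimes L^2(\T)$ to find a product $f(x)g(t)$ that
correlates with $\E[Y\mid X]-\E[Y\mid X,T]$. They then split time by the sign of
$g$ and perturb $\E[Y\mid X]$ by multiples of $f$, in order to show that this
function is not optimal on either part. The passage from this one function to
all models is left implicit. To obtain a rising ITTE from a benefit of
retraining, they go through weak model drift and reuse the proofs of their
Theorem~2 and Lemma~2 sample by sample. Both converses have separate proofs.

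Our tools are classical. The use of (F2) and (F3) in this context is taken
from~\cite{source}. Transferring an excess loss by a bounded density ratio is
standard under covariate shift; see, e.g., \cite[Section~2]{simchowitz}. Triangle
inequalities around a model that is good on two domains are familiar from domain
adaptation~\cite{bendavid}. The reduction to time intervals by an
intersection-stable generator appears in
\cite[Theorem~2 and Corollary~1]{conttime} for drift of the whole distribution.
On the algorithmic side, paired learners~\cite{bach} compare a model trained on
all data with one trained on a recent window, and Oda~\cite{oda} measures real
drift between two windows by a difference of cross-entropies.

The existing proofs suggest two questions:
\begin{enumerate}
\item Can real drift be tied to model drift without constructing perturbed
models and windows adapted to them?
\item Can the ITTE be tied to retraining without an intermediate notion of
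drift?
\end{enumerate}

\section{Theoretical Analysis}
\label{sec:theory}

We answer both questions affirmatively. Figure~\ref{fig:overview} shows the
implications. The definitions are those of~\cite{source} in shorter notation.
Complete proofs are given in the appendix, and none of the three theorems relies
on another.

\begin{figure}[t]
\[
\xymatrix@C=5em{
\text{real drift}\ar@{<=>}[d]_{(1)} &
\text{$\ell$-model drift w.r.t.\ $A(S_1)$}\ar@{<=>}[d]^{(2+3)}\\
\text{$\H$-model drift}\ar@{=>}[r]^{(2)} &
\text{$A$-model drift}\ar@{=>}[d]^{(2)}\\
& \text{weak $\H$-model drift}\ar@{=>}[ul]^{(4)}
}
\]
\caption{The implications proved here, with their hypotheses: (1) universal
class and squared loss, (2) consistency, (3) constant optimal loss,
(4) uniqueness of the optimal model.}
\label{fig:overview}
\end{figure}

\subsection{Model Drift as Distance from the Pooled Posterior}
\label{sec:H}

The first notion asks whether one model can serve two windows.

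\begin{definition}
There is \emph{$\H$-model drift} for $W_1,W_2$ if some $C>0$ satisfies
$\max\{e_1(h),e_2(h)\}>C$ for all $h\in\H$. There is \emph{weak $\H$-model
drift} for $W_1,W_2$ if, for some $C>0$ and every $\varepsilon\in(0,C)$, some
$h\in\H$ satisfies $e_1(h)\leq\varepsilon$ and $e_2(h)>C$. If no windows are
named, the property is required for some pair.
\end{definition}

So $\H$-model drift for $W_1,W_2$ fails exactly if some sequence of models
satisfies both $e_1(h_k)\to0$ and $e_2(h_k)\to0$.

In~\cite{source}, a class of maps $\R^d\to[0,1]$ is called \emph{universal} if it
is dense in $C_c(\R^d)$. Necessarily, this refers to the $[0,1]$-valued functions
in $C_c(\R^d)$. We only need each of these to be the pointwise limit of a
sequence in $\H$, which covers uniform and locally uniform approximation.

\begin{theorem}[{\cite[Theorem~1]{source}}]
\label{thm:real}
Consider a drift process with $\X=\R^d$, $\Y=\{0,1\}$, and $\T=[0,1]$, and a
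universal class $\H$ of maps $\X\to[0,1]$ with loss $\ell(h,(x,y))=(h(x)-y)^2$.
Then real drift and $\H$-model drift are equivalent.
\end{theorem}

The idea is to take the whole stream as one of the two windows. Let $m_W$ be the
posterior on $W$ and let $m=m_\T$ be the pooled posterior. A model that is nearly
optimal on $\T$ is close to $m$ on every window. Its excess loss on $W$ is
therefore close to $\Delta_W^2$, where
\[
\Delta_W=\|m-m_W\|_{L^2(\D_W(X))}.
\]
Absence of real drift says precisely that all $\Delta_W$ vanish, and both
directions follow. The overlap of the two windows is not essential:

\begin{corollary}
\label{cor:cut}
In the situation of Theorem~\ref{thm:real}, real drift implies $\H$-model drift
for the disjoint windows $[0,t)$ and $[t,1]$, for some $t$.
\end{corollary}

\subsection{Model Drift as Gain from Retraining}
\label{sec:A}

We now pass from optimal to trained models. Replacing the old model by a new one
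lowers the loss on $W_2$ by the \emph{gain}
\[
G=\loss_2(A(S_1))-\loss_2(A(S_2))=e_2(A(S_1))-e_2(A(S_2)).
\]

\begin{definition}
\label{def:A}
A function $Z$ of the samples is \emph{significantly positive} if for every
$\delta>0$ there is a $C>0$ such that $\P[Z>C]\geq1-\delta$ for all sufficiently
large sample sizes. It has a \emph{fixed margin} if one $C$ works for all
$\delta$. There is \emph{$A$-model drift} for $W_1,W_2$ if $G$ is significantly
positive.
\end{definition}

Following~\cite{source}, we say that the \emph{loss determines the optimal model
uniquely} if $\ell$ is bounded and any two sequences with $e_1(h_k)\to0$ and
$e_1(h_k')\to0$ satisfy $\ell(h_k,\cdot)-\ell(h_k',\cdot)\to0$ pointwise.

\begin{theorem}[{\cite[Theorem~2]{source}}]
\label{thm:train}
For any drift process, class $\H$, loss $\ell$, algorithm $A$, and windows
$W_1,W_2$, consider (i)~$\H$-model drift, (ii)~$A$-model drift, and (iii)~weak
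$\H$-model drift. If $A$ is consistent, then
(i)~$\Rightarrow$~(ii)~$\Rightarrow$~(iii). If moreover the loss determines the
optimal model uniquely, the three are equivalent. Without consistency, every
implication to or from (ii) can fail.
\end{theorem}

For this theorem we keep the ideas of~\cite{source} and claim only a shorter
presentation. With excess losses and sequences, the auxiliary near-optimal
models and most of the constants are no longer needed.

Uniqueness is a restrictive hypothesis for flexible classes, since the loss on
$W_1$ does not control a model away from the data seen there. The proof of
Theorem~\ref{thm:real} shows that one can do without it when retraining consists
of discarding old data.

\begin{corollary}
\label{cor:forget}
In the situation of Theorem~\ref{thm:real}, let $A$ be consistent. For $W_1=\T$
and any window $W_2=W$ we have $G\to\Delta_W^2$ in probability. In particular,
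there is real drift if and only if there is $A$-model drift for the windows
$[0,1]$ and $[t,1]$, for some $t$.
\end{corollary}

\subsection{Interleaved Test-Train Error as Estimate of the Gain}
\label{sec:ell}

Computing $G$ requires a second model. The ITTE instead tracks the
\emph{increase} in the loss of the old one,
\[
I=\loss_2(A(S_1))-\loss_1(A(S_1)).
\]

\begin{definition}
There is \emph{$\ell$-model drift with respect to $A(S_1)$} for $W_1,W_2$ if $I$
is significantly positive. The \emph{optimal loss is constant} if
$\loss_1^*=\loss_2^*$.
\end{definition}

\begin{theorem}[{\cite[Theorem~3]{source}}]
\label{thm:itte}
For any drift process, class $\H$, and loss $\ell$, let $A$ be consistent and
let the optimal loss on $W_1,W_2$ be constant. Then, for these windows,
$A$-model drift is equivalent to $\ell$-model drift with respect to $A(S_1)$.
The equivalence also holds if a fixed margin is required on both sides.
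\end{theorem}

Consistency says nothing about $\loss_2(A(S_1))$, the loss of the old model on
the new window. But this term occurs in both $I$ and $G$, so it cancels in
$I-G$. What remains converges to $\loss_2^*-\loss_1^*$, and the usual argument
behind Slutsky's lemma finishes the proof. This also explains the hypothesis: as
an estimate of the gain, $I$ is asymptotically off by exactly the change in the
optimal loss.

\section{Evaluation on an Example}
\label{sec:example}

In \cite[Definition~3]{source}, as in our Definition~\ref{def:A}, the margin $C$
may depend on $\delta$. In the formula for $\ell$-model drift in
\cite[Theorem~3]{source}, $C$ is not explicitly quantified.
Theorem~\ref{thm:itte} covers both conventions. The following example shows that
the same convention has to be used on both sides.

Let $\T=\{1,2\}$ be uniform, $W_i=\{i\}$, $\X=\H=[0,1]$, $\Y=\{*\}$, and
$\ell(h,(x,*))=h\cdot\one[x=0]$. Let $X$ be uniform under $\D_1$ and equal to $0$
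under $\D_2$. The algorithm $A$ returns $0$ if the sample contains the point $0$,
and the first sample point otherwise. It is consistent for every distribution.
Indeed, if there is no atom at $0$, all models have loss zero, and if there is
one, $A$ returns the optimal model $0$ with probability tending to one.

Here $\loss_1(h)=0$ and $\loss_2(h)=h$, so the optimal loss is constant. Almost
surely $G=I=A(S_1)$, which is uniform on $[0,1]$ for all sample sizes. Hence $G$
and $I$ are significantly positive (take $C=\delta$), but neither has a fixed
margin. So the theorem would be false if a fixed margin were required of $I$
alone.

\section{Discussion and Conclusion}
\label{sec:conclusion}

The two main equivalences of~\cite{source} reduce to
inequality~\eqref{eq:triangle} and identity~\eqref{eq:cancel} in the appendix.
The inequality replaces the tensor product decomposition, the choice of windows
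by sign, and the perturbation of the posterior, and it applies to all models at
once. The identity replaces the passage through weak $\H$-model drift and makes
the two directions symmetric.

The proof of Theorem~\ref{thm:real} uses $\T=[0,1]$ only to obtain an interval as
the window, and $\X=\R^d$ only to approximate posteriors. With all measurable
rectangles as the generator, it therefore applies to arbitrary measurable spaces
$\T$ and $\X$, provided that $\H$ approximates each $m_W$ in $L^2(\D_W(X))$. Like
the original statements, the results on trained models are asymptotic and give
no sample sizes.

\appendix
\section{Proofs for Section~\ref{sec:theory} (Theoretical Analysis)}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
For a window $W$ let $m_W:\X\to[0,1]$ be a version of $\D_W(Y=1\mid X=\cdot)$ and
let $\|\cdot\|_W$ be the norm of $L^2(\D_W(X))$. Put $m=m_\T$ and
$\Delta_W=\|m-m_W\|_W$.

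By (F3) and clipping to $[0,1]$, the function $m_W$ is a $\|\cdot\|_W$-limit of
$[0,1]$-valued functions in $C_c(\X)$. By universality and dominated convergence
it is then a limit of models, so (F2) gives $e_W(h)=\|h-m_W\|_W^2$. The triangle
inequality and $\P_T(W)\,\D_W\leq\D_\T$ now yield, for all $h\in\H$,
\begin{equation}
\label{eq:triangle}
\Bigl|\sqrt{e_W(h)}-\Delta_W\Bigr|
\;\leq\;\|h-m\|_W
\;\leq\;\sqrt{e_\T(h)/\P_T(W)}.
\end{equation}
By (F1), applied under $\D_W$ with $Z=X$, we have $\Delta_W=0$ if and only if
\begin{equation}
\label{eq:rect}
\E[(Y-m(X))\,\one_B(X)\,\one_W(T)]=0\qquad\text{for all Borel sets }B\subset\X.
\end{equation}

\textbf{``No real drift $\Rightarrow$ no $\H$-model drift'':}
If $m(X)=\E[Y\mid X,T]$, then \eqref{eq:rect} holds for every window. Choose
$h_k$ with $e_\T(h_k)\to0$. By \eqref{eq:triangle}, this one sequence satisfies
$e_W(h_k)\to0$ for every window $W$.

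\textbf{``Real drift $\Rightarrow$ $\H$-model drift'':}
Apply (F1) with $Z=(X,T)$ and the generator formed by the sets $B\times[t,1]$.
It shows that \eqref{eq:rect} fails for some $W=[t,1]$. Then $\P_T(W)>0$ and
$\Delta_W>0$. By \eqref{eq:triangle}, no sequence satisfies both
$e_\T(h_k)\to0$ and $e_W(h_k)\to0$. This is $\H$-model drift for $\T,W$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cut}]
Take $W=[t,1]$ as above, and put $V=[0,t)$ and $p=\P_T(W)$. If $p=1$, then
$\D_W=\D_\T$ and $\Delta_W=0$. Hence $p<1$ and $V$ is a window. From
$\loss_\T=p\loss_W+(1-p)\loss_V$ we get
$\loss_\T^*\geq p\loss_W^*+(1-p)\loss_V^*$, and so
$e_\T\leq p\,e_W+(1-p)\,e_V$. A sequence along which $e_V$ and $e_W$ tend to zero
would thus contradict $\H$-model drift for $\T,W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
\textbf{``(i) $\Rightarrow$ (ii)'':}
Let $C$ be as in (i). With probability tending to one, $e_1(A(S_1))\leq C$ and
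$e_2(A(S_2))\leq C/2$. The first bound forces $e_2(A(S_1))>C$, so $G>C/2$.

\textbf{``(ii) $\Rightarrow$ (iii)'':}
Let $C$ be as in (ii) for $\delta=1/2$, and let $\varepsilon>0$. For large
samples, $\P[G>C]\geq1/2$ and $\P[e_1(A(S_1))\leq\varepsilon]>1/2$, so the two
events intersect. On the intersection, $h=A(S_1)$ satisfies
$e_1(h)\leq\varepsilon$ and $e_2(h)\geq G>C$.

\textbf{``(iii) and uniqueness $\Rightarrow$ (i)'':}
By (iii) there are $h_k$ with $e_1(h_k)\to0$ and $e_2(h_k)>C>0$. If (i) fails,
there are $h_k'$ with $e_1(h_k')\to0$ and $e_2(h_k')\to0$. Uniqueness and
dominated convergence give $e_2(h_k)-e_2(h_k')\to0$, a contradiction.

\textbf{``Consistency is needed'':}
Let $\T=\{1,2\}$ be uniform, $W_i=\{i\}$, $\X$ a single point, and
$\H=\Y=\{0,1\}$ with the 0-1-loss. Let $\D_1(Y=1)=0$ and $\D_2(Y=1)=q$. Then
$e_1(h)<1$ forces $h=0$. So uniqueness holds, and each of (i) and (iii) is
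equivalent to $e_2(0)>0$, that is, to $q>1/2$.

For $q=1$ and constant $A$ we have $G=0$, so (i) and (iii) hold but (ii) fails.
For $q=1/3$ let $A$ return $1$ if all labels in the sample are $0$, and $0$
otherwise. Then $G=\loss_2(1)-\loss_2(0)=1/3$ with probability $1-(2/3)^{n_2}$,
so (ii) holds but (i) and (iii) fail.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:forget}]
By consistency, $e_\T(A(S_1))$ and $e_W(A(S_2))$ tend to zero in probability.
Inequality~\eqref{eq:triangle} with $h=A(S_1)$ then gives
$G=e_W(A(S_1))-e_W(A(S_2))\to\Delta_W^2$ in probability. So $G$ is significantly
positive exactly if $\Delta_W>0$. By the proof of Theorem~\ref{thm:real}, this
holds for some window $W=[t,1]$ if there is real drift, and for no window
otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:itte}]
By consistency on each of the two windows,
\begin{equation}
\label{eq:cancel}
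I-G=\loss_2(A(S_2))-\loss_1(A(S_1))\;\longrightarrow\;\loss_2^*-\loss_1^*=0
\qquad\text{in probability.}
\end{equation}
For every $C>0$ we have
\[
\P[G>C/2]\;\geq\;\P[I>C]-\P[\,|I-G|>C/2\,],
\]
and likewise with $G$ and $I$ exchanged. The last term tends to zero by
\eqref{eq:cancel}. So if the margin $C$ works for one of $G,I$ at level
$\delta/2$, then $C/2$ works for the other at level $\delta$. This proves both
directions, with or without a fixed margin.
\end{proof}

\end{document}
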